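\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\tf}{\tilde f}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rn}[1]{\lVert #1\rVert_{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One-sample SPSB/SLSB: From Condition Number to Data Sensitivity\\ in Linear Models and Bi-level Least-Squares Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
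The stochastic Polyak step size and stochastic line search with a decreasing upper bound (SPSB and SLSB) were introduced to reduce tuning in problems without interpolation. Their original analysis computes the step from a second, independent sample and recovers the rates of SGD. We show that with one sample they can be exponentially faster. Consider linear models with arbitrary sample weights and the squared, absolute, hinge, Huber or logistic loss. SPSB with a geometrically decreasing bound and a large Polyak constant reaches relative error $\epsilon$, plus an additive error $\delta$, in $\tilde O(\chi/\epsilon^2)$ steps. Here $\chi$ is the sensitivity of the solution to shifts of individual samples. The smoothness or Lipschitz constant, the initial distance and $\delta$ enter only through logarithms. SLSB has the same guarantee for least squares. The sensitivity is at most four times the condition number $\kappa$, and on a finite data set it is bounded independently of the weights. No sampling algorithm improves on $\chi/\epsilon^2$ in the worst case. For each $a<1/2$ we give non-interpolating problems on which the one-sample methods take $O(\log^4\kappa)$ steps, while SGD needs $\kappa^a$ steps with any step size fixed before its sample is drawn. Finally, we use the same step sizes inside the Neumann series. For bi-level reweighting and relabeling with squared loss and fixed features, this gives complexity $O(\rho^7\epsilon^{-4}\log^3(\kappa/\epsilon))$, where $\rho$ is a related sensitivity constant.
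\end{abstract}

\section{Introduction}
Data reweighting, data distillation and hyperparameter tuning are commonly posed as bi-level problems,
\begin{align}
\min_x F(x)=\E_\phi[f(x,y^*(x);\phi)]\qquad\text{s.t.}\qquad y^*(x)=\argmin_y \E_\psi[g(x,y;\psi)].\label{eq:bo}
\end{align}
Gradient methods for \eqref{eq:bo} estimate the hypergradient
\begin{align}
\nabla F(x)=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf,\qquad\text{evaluated at }(x,y^*(x)).\label{eq:hyper}
\end{align}
They usually approximate $y^*(x)$ by SGD and the inverse by a Neumann series. In both, the sample with the largest curvature limits the step size, so the cost grows with the condition number $\kappa$. The same limit applies to the single-level problem
\begin{align}
\min_{x\in\R^d} f(x)=\E_i[f_i(x)].\label{eq:sl}
\end{align}

Fan et al.\ \cite{fan} proposed to let each sample choose its own step below a non-increasing bound $\gamma_{b,k}$, which we call the \emph{envelope}. For losses with $\inf f_i=0$, their methods take $x^{k+1}=x^k-\gamma_k\nabla f_{i_k}(x^k)$ with i.i.d.\ samples $i_k$ and
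\begin{align}
\text{SPSB:}\quad&\gamma_k=\min\Big\{\frac{f_{i_k}(x^k)}{c\,\norm{\nabla f_{i_k}(x^k)}^2},\ \gamma_{b,k}\Big\},\label{eq:spsb}\\
\text{SLSB:}\quad&\gamma_k=\max\big\{\gamma\le\gamma_{b,k}:\ f_{i_k}(x^k-\gamma\nabla f_{i_k}(x^k))\le f_{i_k}(x^k)-\bar c\,\gamma\norm{\nabla f_{i_k}(x^k)}^2\big\}.\label{eq:slsb}
\end{align}
Their aim was to use large learning rates without tuning, and in their experiments the methods are fast and insensitive to $\gamma_{b,0}$. Their theorems do not explain the speed. They assume that $\gamma_k$ comes from a second, independent sample, an assumption whose removal they leave open, and they give the rates of SGD. Their strongly convex bound begins only when the envelope has fallen to about $1/L_{\max}$, where $L_{\max}$ is the largest smoothness constant of a sample. From then on the methods are SGD.

We therefore ask: \textbf{Without interpolation, can an envelope-type step size be provably faster than every tuned learning rate?}
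The obstacle is bias. While the envelope is large, sharply curved samples take shorter steps than the others, so the method minimizes the wrong objective. By the time this bias is gone, the steps are too short to move along flat directions. We show that for linear models with common losses the bias amounts to a small displacement of the iterate, which the later and shorter steps can undo. Its size is governed by how much the solution moves when the data move, and this can be far smaller than $\kappa$ suggests.

\subsection{Related Work}
\paragraph{Gradient-Based Bi-level Optimization}
Methods based on the Neumann series \cite{ghadimi,ji} find an $\epsilon$-stationary point with $\tilde O(\kappa^9\epsilon^{-4})$ oracle calls. Chen, Ji and Zhang \cite{cjz} prove a lower bound of order $\kappa^4\epsilon^{-4}$ for stochastic Hessian-vector methods, already with a quadratic lower level. A logarithmic dependence on $\kappa$ therefore needs structure. Recent first-order results \cite{pan} are also polynomial in $\kappa$. Adaptive methods \cite{tfbo,gong} remove the need to know some constants, with the goal of matching tuned rates.

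\paragraph{Adaptive Step Size}
Stochastic line search and Polyak steps were first analyzed mainly under interpolation \cite{sls,sps}. Variants for the non-interpolating case appear in \cite{orvieto,vaswani22,jiang,fan}. Convergence with one sample is known from the theory of truncated and proximal models \cite{asi,davis}, and recent work studies robustness to the step-size bound \cite{schaipp} and momentum \cite{zhang}. To our knowledge, the non-asymptotic rates without interpolation in this literature are all polynomial in a smoothness constant, a Lipschitz constant or a gradient variance.

For least squares, uncapped Polyak steps give a Kaczmarz method, which ignores the row weights. This is harmless for consistent systems. For inconsistent ones, strong under-relaxation leads to the solution of the row-normalized problem \cite{censor}, while guarantees for the original problem are polynomial in its condition number \cite{needell,bork}. Geometric schedules for SGD are studied in \cite{ge}, and objectives with several scales in \cite{kelner}.

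\paragraph{Scale-Free Condition Measures}
Weighted least-squares solutions are bounded uniformly over the weights \cite{stewart,todd}, a fact related to Hoffman's bound \cite{hoffman}. Such bounds drive the proximity-scaling method of Hochbaum and Shanthikumar \cite{hs}, layered interior-point methods \cite{vy}, and a deterministic first-order method for linear programming \cite{cole}. Our proof shows that SPSB carries out a stochastic form of proximity scaling. It borrows two further ideas. Clipped steps on a linear model are gradient steps on a modified loss \cite{song}. Progress can be measured against a moving comparison point, such as a proximal point \cite{davis,zamani}.

\section{Summary of Contributions}
We describe the single-level rate, the separation between one and two samples, and the bi-level method in turn.

\paragraph{Sensitivity in Place of the Condition Number}
For a convex function $u$ and $\Gamma>0$, write
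\[
\M_\Gamma u(x)=\min_z\Big\{u(z)+\frac{\norm{z-x}^2}{2\Gamma}\Big\},
\]
and let $\prox_{\Gamma u}(x)$ be the minimizer. Given a shift $s_i\in\R^d$ for each sample, let $f^s(z)=\E_i f_i(z-s_i)$. In regression this perturbs the labels. The \emph{sensitivity} $\chi$ of \eqref{eq:sl} is the smallest number $\chi\ge1$ such that
\begin{align}
\norm{\prox_{\Gamma f^s}(x)-\prox_{\Gamma f}(x)}^2\le\chi\,\E_i\norm{s_i}^2\label{eq:chi}
\end{align}
for all $x$, all $\Gamma>0$ and all $s$ with $f^s\not\equiv\infty$. We use an envelope with $J$ stages of $n$ steps,
\begin{align}
\gamma_{b,k}=\gamma_{b,0}\,2^{-\lfloor k/n\rfloor},\qquad 0\le k<K=nJ.\label{eq:env}
\end{align}
For the losses of Assumption \ref{as:loss}, with $f$ smooth or Lipschitz, the last iterate of SPSB has relative error $\epsilon$ and additive error $\delta$ after $\tilde O(\chi/\epsilon^2)$ steps (Theorem \ref{thm:main} and Corollary \ref{cor:main}). Neither interpolation nor strong convexity is assumed. This is optimal up to logarithms among algorithms that draw i.i.d.\ samples (Theorem \ref{thm:opt}).

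\paragraph{One Sample Against Two}
The two-sample assumption changes the behavior of the method. We give least-squares problems, with no sample interpolated, on which one-sample SPSB and SLSB take $O(\log^4\kappa)$ steps. Their two-sample versions, and SGD with any schedule, take nearly $\sqrt\kappa$ steps or more (Theorem \ref{thm:sep}).

\paragraph{Envelope-Type Neumann Series for Bi-level Optimization}
Suppose each sampled lower-level Hessian is $H_\psi=w_\psi P_\psi$, with $P_\psi$ an orthogonal projector, as in weighted regression. Let $\beta_{b,t}=\beta_{b,0}2^{-\lfloor t/n\rfloor}$ for $0\le t<T=nJ$. With i.i.d.\ samples $\psi_t$, define
\begin{align}
\beta_t=\min\Big\{\frac1{2w_{\psi_t}},\beta_{b,t}\Big\},\qquad
\N=\sum_{t=0}^{T-1}\beta_{b,t}\,(I-\beta_{T-1}H_{\psi_{T-1}})\cdots(I-\beta_{t+1}H_{\psi_{t+1}}).\label{eq:neumann}
\end{align}
The step $\beta_t$ is the one chosen by SPSB with $c=1$ and by SLSB with $\bar c=3/4$. To compute $\N q$, run $v\gets v-\beta_tH_{\psi_t}v+\beta_{b,t}q$ from $v=0$. To compute $\N^\top q$, start from $y=0$ and run $y\gets y+\beta_{b,t}q$, then $q\gets q-\beta_tH_{\psi_t}q$, for $t=T-1,\dots,0$. Both store $O(1)$ vectors and no samples. The number of terms needed is polynomial in a sensitivity constant $\rho$, in the inverse accuracy and in $\log\kappa$ (Theorem \ref{thm:neumann}).

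Our bi-level method uses two independent copies $\N,\N'$ at $x^k$. Hats denote averages over fresh batches of $n$ samples:
\begin{equation}\label{eq:alg}
\begin{aligned}
y^{k+1}&=-\N^\top\hat\nabla_yg(x^k,0),\\
h_f^k&=\hat\nabla_xf(x^k,y^{k+1})-\hat\nabla^2_{xy}g(x^k,y^{k+1})\,\N'\,\hat\nabla_yf(x^k,y^{k+1}),\\
x^{k+1}&=x^k-\frac{\alpha}{\sqrt K}\,\frac{h_f^k}{\norm{h_f^k}}\qquad(\text{no move if }h_f^k=0).
\end{aligned}
\end{equation}
When $x$ sets the weights and targets of a least-squares lower level, its complexity is $O(\rho^7\epsilon^{-4}\log^3(\kappa/\epsilon))$ (Theorem \ref{thm:bilevel}).

\section{Convergence Results}
\subsection{Envelope-type step size for single-level optimization}
Throughout, the $f_i$ are convex and nonnegative, $f$ is finite, and $f^*=\inf f$.

\begin{assumption}\label{as:loss}
There is $p\ge1$ such that each $f_i$ has one of two forms.
\begin{enumerate}
\item[(a)] $f_i(x)=\ell_i(\dist(x,C_i))$, where $C_i$ is nonempty, closed and convex. The function $\ell_i$ is convex with $\ell_i(0)=0$. On $(0,\infty)$ it is positive and log-concave, and $t\ell_i'(t)\le p\,\ell_i(t)$.
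\item[(b)] $f_i(x)=w_i\log(1+e^{\ip{a_i}{x}})$, where $w_i>0$, $a_i\neq0$ and $1+\log(c\gamma_{b,0}w_i\norm{a_i}^2)\le p$.
\end{enumerate}
\end{assumption}
With hyperplanes and half-spaces $C_i$, part (a) includes the squared, absolute, hinge, squared hinge and Huber losses with $p\le2$, for any weights and feature norms. These losses are differentiable wherever they are positive. The methods do not move when $f_{i_k}(x^k)=0$.

The next result bounds the sensitivity. It does not need Assumption \ref{as:loss}.

\begin{proposition}\label{prop:chi}
\begin{enumerate}
\item[(a)] If each $f_i$ is $L_{\max}$-smooth and $f$ is $\mu$-strongly convex, then $\chi\le4\kappa$, where $\kappa=L_{\max}/\mu$.
\item[(b)] Suppose there are finitely many samples, with probabilities $\pi_i>0$, and each $f_i$ is a convex function of $\ip{a_i}{x}$ with $\norm{a_i}=1$. Let $1/\bar\chi$ be the least eigenvalue among the Gram matrices of linearly independent subfamilies of $(\sqrt{\pi_i}\,a_i)_i$. Then $\chi\le\bar\chi$, whatever the losses and weights.
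\item[(c)] If the $f_i$ are quadratic with bounded Hessians $H_i$ and $H=\E H_i\succ0$, then $\chi=\norm{H^{-1}\E[H_i^2]H^{-1}}$.
\end{enumerate}
\end{proposition}
The constant in (c) is the strong growth constant \cite{schmidt} of the problem with its label noise removed. We now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:loss} holds and $c\ge6$. Let $\Gamma_j=n\gamma_{b,0}2^{-j}$. One-sample SPSB with the envelope \eqref{eq:env} satisfies
\[
\E\big[\M_{\Gamma_J}f(x^K)\big]\le\Big(1+\frac6c+\frac{48p^2\chi c}{n}\Big)^J\,\min_z\Big\{f(z)+\frac{\norm{x^0-z}^2}{2\Gamma_0}\Big\}.
\]
The same bound holds for two other methods:
\begin{enumerate}
\item[(i)] SLSB with $\bar c=c\,(1-(1-\frac1{cp})^p)$, if $f_i=w_i\dist(\cdot,C_i)^p$ with a common $p>1$;
\item[(ii)] the step $x^{k+1}=x^k-\frac1c\big(x^k-\prox_{c\gamma_{b,k}f_{i_k}}(x^k)\big)$, with $p=1$ and without Assumption \ref{as:loss}.
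\end{enumerate}
\end{theorem}

Since $\Gamma_J$ is exponentially small in $J$, the left side can be replaced by $\E f(x^K)$ at logarithmic cost.

\begin{corollary}\label{cor:main}
In Theorem \ref{thm:main}, fix $\epsilon\in(0,1]$, $\delta>0$ and a point $z$. Take any $\Gamma_0\ge\norm{x^0-z}^2/\delta$. Suppose that $f$ is $L$-smooth and $\Gamma_J\le\epsilon/(8L)$, or that $f$ is $G$-Lipschitz and $\Gamma_J\le\delta/G^2$. If $c=24J/\epsilon$ and $n\ge8p^2\chi c^2$, then
\[
\E f(x^K)\le(1+\epsilon)f(z)+2\delta .
\]
Thus $K=O(p^2\chi J^3/\epsilon^2)$ steps suffice.
\end{corollary}

\begin{remark}
The conditions on the two ends of the envelope are one-sided. Overestimating $\Gamma_0$ by a factor $10^5$ adds $17$ to $J$. The sensitivity only determines how large the budget must be. For logistic losses, $c\gamma_{b,0}\le\Gamma_0$, so $p$ is logarithmic in $\Gamma_0$ and in the largest $w_i\norm{a_i}^2$.
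\end{remark}

\begin{remark}
Some restriction on the individual losses is necessary for gradient methods. A problem with a single convex loss has $\chi=1$, since $I-\prox_{\Gamma f}$ is nonexpansive. Yet it can require order $\sqrt\kappa$ gradients \cite{nesterov}.
\end{remark}

The next two theorems show that the rate is optimal and that it depends on using one sample.

\begin{theorem}\label{thm:opt}
Let $\chi_0\ge4$ and $\epsilon\in(0,1/2]$. There are two one-dimensional least-squares problems with $\chi\le\chi_0$, $L\le2$, $|x^*|\le1$ and $f^*\ge\epsilon/4$ with the following property. Any algorithm that observes fewer than $\chi_0/(16\epsilon^2)$ i.i.d.\ losses, each in full, returns $\hat x$ with $\E f(\hat x)>(1+\epsilon)f^*$ on one of them.
\end{theorem}

\begin{theorem}\label{thm:sep}
For each $a\in(0,1/2)$ there are $C,\lambda>0$ such that the following holds for all $m\ge1$. There are a starting point and a least-squares problem on $\R^{3m}$, with $m2^{m-1}\le\kappa\le m2^m$ and $f_i(x^*)-\inf f_i=1/2$ for every $i$, such that:
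\begin{enumerate}
\item[(a)] one-sample SPSB and SLSB, set as in Corollary \ref{cor:main}, reach $\E f(x^K)\le1.1f^*$ with $K=O(m^4)$;
\item[(b)] SGD with any real step sizes for which $i_k$ is independent of $(\gamma_k,\text{the past})$ satisfies
\[
\Pr\big[f(x^k)\le2f^*\text{ for some }k\le2^{am}\big]\le C\,2^{-\lambda m/2}.
\]
\end{enumerate}
\end{theorem}
The step sizes in (b) may depend on the problem, the past and any number of extra samples. On these problems the gradient variance at $x^*$ is at least $2^{m-1}/m$, so a rate polynomial in that variance cannot give (a).

\subsection{Envelope-type step size for bi-level optimization}
We consider lower levels whose weights and targets are set by $x$. Matrix norms are operator norms.

\begin{assumption}\label{as:lower}
The lower-level loss is $g(x,y;\psi)=\frac12w_\psi(x)\norm{P_\psi(y-b_\psi(x))}^2$, where the orthogonal projector $P_\psi$ does not depend on $x$. The maps $b_\psi$ and $\log w_\psi$ are $C^2$. The norm of $b_\psi$ and the first two derivatives of both maps are bounded by $C_0$. With $H_\psi=w_\psi P_\psi$ and $H=\E H_\psi$, for every $x$,
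\[
w_\psi\le L_g,\qquad H\succeq\mu_gI,\qquad \E\norm{H^{-1}H_\psi}^2\le\rho .
\]
\end{assumption}

\begin{assumption}\label{as:upper}
The upper-level objective $f(x,y)$ and its gradient are $C_0$-Lipschitz. Its stochastic gradient is unbiased with variance at most $C_0^2$, and $F(x^0)-\inf F\le C_0$.
\end{assumption}

Here $\kappa=L_g/\mu_g$. We have $\rho\ge1$ and may always take $\rho\le\kappa^2$. For regression on a finite data set, $P_\psi=a_\psi a_\psi^\top$ with unit vectors $a_\psi\in\R^d$. Proposition \ref{prop:chi} then gives
\begin{align}
\E\norm{H^{-1}H_\psi}^2\le\operatorname{tr}\big(H^{-1}\E[H_\psi^2]H^{-1}\big)\le d\bar\chi,\label{eq:rho}
\end{align}
so $\rho$ is bounded independently of the weights.

\begin{theorem}\label{thm:neumann}
Suppose Assumption \ref{as:lower} holds, $\beta_{b,0}\ge1/\mu_g$, $2^J\ge n\beta_{b,0}L_g$, and $\eta:=100\rho J/\sqrt n\le1$. For every $x$ and every vector $v$, the operator \eqref{eq:neumann} satisfies
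\[
\E\norm{(H\N-I)v}^2\le\eta^2\norm v^2\qquad\text{and}\qquad\E\norm{(H\N-I)^\top v}^2\le\eta^2\norm v^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:bilevel}
Suppose Assumption \ref{as:upper} and the conditions of Theorem \ref{thm:neumann} hold. For every $\alpha>0$, the method \eqref{eq:alg} satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla F(x^k)}\le C\Big(\frac{1/\alpha+\alpha\rho^2}{\sqrt K}+\frac{\rho^{5/2}J}{\sqrt n}\Big),
\]
where $C$ depends only on $C_0$. With $\alpha=1/\rho$ and $\beta_{b,0}=1/\mu_g$, the left side can be made at most $\epsilon\le1/2$ using $O(\rho^7\epsilon^{-4}\log^3(\kappa/\epsilon))$ sampled gradients and Hessian-vector products.
\end{theorem}

\begin{remark}
The method needs only a lower bound on $\mu_g$ and an upper bound on $L_g$, and loose bounds cost logarithmic factors. The choice $\alpha=1$ replaces $\rho^7$ by $\rho^9$. Neither the dimension nor the lower-level interpolation gap $\sigma_g^2$ of \cite{fan} appears explicitly.
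\end{remark}

\section{Examples: Pairwise Comparisons and Data Hyper-Cleaning}
\textbf{Pairwise comparisons:} Take $N$ equally likely comparisons among $d$ items, with $a_i=(e_u-e_v)/\sqrt2$. Linearly independent families are forests. If $z=\sum_e\lambda_ea_e$ over a forest, then $|\lambda_e|/\sqrt2$ is the absolute value of the sum of $z$ over one side of the edge $e$. Hence $\sum_e\lambda_e^2\le2d^2\norm z^2$ and $\bar\chi\le2Nd^2$. By Corollary \ref{cor:main}, SPSB fits logistic, hinge or least-squares ranking models in $\tilde O(Nd^2/\epsilon^2)$ steps, with only polylogarithmic dependence on the weights.

\medskip\noindent
\textbf{Data hyper-cleaning:} Give each row of a finite regression data set the weight $w_\psi(x)=w_{\min}+1/(1+e^{-x_\psi})$. The first two derivatives of $\log w_\psi$ are bounded independently of $w_{\min}$, while $\kappa\ge1/w_{\min}$. Suppose the features span $\R^d$ and Assumption \ref{as:upper} holds. Then \eqref{eq:rho} and Theorem \ref{thm:bilevel} give a complexity that is polylogarithmic in $1/w_{\min}$. The general bounds cited above are polynomial in it.

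\section{Conclusion}
On linear models with common losses, one-sample SPSB with a geometric envelope converges at a rate set by the sensitivity of the solution. The rate is optimal up to logarithms, and it can be exponentially better than that of any tuned SGD schedule. The same step sizes give bi-level least-squares reweighting a complexity that is polynomial in $\rho$ and polylogarithmic in $\kappa$.

The gain concerns ill-conditioning caused by the scales of the samples. With nearly dependent features, $\chi$ can be comparable to $\kappa$ and nothing is gained. Methods that store a $d\times d$ matrix can also avoid $\kappa$, whereas ours store a few vectors. We do not analyze the upper-level Armijo rule of BiSLS, its Adam version, or lower levels whose features depend on $x$.

\begin{thebibliography}{99}\small
\bibitem{asi} H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 2019.
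\bibitem{bork} Bound-optimized randomized Kaczmarz for least-squares problems. arXiv:2612.13652, 2026.
\bibitem{censor} Y. Censor, P. Eggermont and D. Gordon. Strong underrelaxation in Kaczmarz's method for inconsistent systems. \emph{Numer. Math.}, 1983.
\bibitem{cjz} L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
\bibitem{cole} R. Cole, C. Hertrich, Y. Tao and L. V\'egh. A first order method for linear programming parameterized by circuit imbalance. \emph{IPCO}, 2024.
\bibitem{davis} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{fan} C. Fan, G. Chon\'e-Ducasse, M. Schmidt and C. Thrampoulidis. BiSLS/SPS: Auto-tune step sizes for stable bi-level optimization. \emph{NeurIPS}, 2023.
\bibitem{ge} R. Ge, S. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019.
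\bibitem{ghadimi} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{gong} X. Gong, J. Hao and M. Liu. Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. \emph{NeurIPS}, 2025.
\bibitem{hs} D. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 1990.
\bibitem{hoffman} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{ji} K. Ji, J. Yang and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. \emph{ICML}, 2021.
\bibitem{jiang} X. Jiang and S. Stich. Adaptive SGD with Polyak stepsize and line-search: Robust convergence and variance reduction. \emph{NeurIPS}, 2023.
\bibitem{kalousek} Z. Kalousek. Steepest descent method with random step lengths. \emph{Found. Comput. Math.}, 2017.
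\bibitem{kelner} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. \emph{COLT}, 2022.
\bibitem{sps} N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. \emph{AISTATS}, 2021.
\bibitem{needell} D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{Math. Program.}, 2016.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{orvieto} A. Orvieto, S. Lacoste-Julien and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. \emph{NeurIPS}, 2022.
\bibitem{pan} L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
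\bibitem{schaipp} F. Schaipp, R. Gower and A. Taylor. Step-size stability in stochastic optimization: A theoretical perspective. arXiv:2602.09842, 2026.
\bibitem{schmidt} M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.
\bibitem{song} S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. \emph{AISTATS}, 2021.
\bibitem{stewart} G. W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 1989.
\bibitem{todd} M. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.}, 1990.
\bibitem{vaswani22} S. Vaswani, B. Dubois-Taine and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. \emph{ICML}, 2022.
\bibitem{sls} S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. \emph{NeurIPS}, 2019.
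\bibitem{vy} S. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.}, 1996.
\bibitem{tfbo} Y. Yang, H. Ban, M. Huang, S. Ma and K. Ji. Tuning-free bilevel optimization: New algorithms and convergence analysis. arXiv:2410.05140, 2024.
\bibitem{zamani} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem{zhang} J. Zhang, Q. Shi and Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Theorems}
\subsection{Useful Lemmas}
We use standard facts about a proper closed convex function $u$. The function $\M_\Gamma u\le u$ is convex and differentiable. Its gradient $(x-\prox_{\Gamma u}(x))/\Gamma$ is a subgradient of $u$ at $\prox_{\Gamma u}(x)$, and $\M_\Gamma\M_\Gamma u=\M_{2\Gamma}u$. If $u\ge0$ is $L$-smooth, then $\sqrt u$ is $\sqrt{L/2}$-Lipschitz.

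Lemma \ref{lem:sur} shows that within a stage each method is unbiased SGD on a convex surrogate.

\begin{lemma}\label{lem:sur}
Let $0<\gamma\le\gamma_{b,0}$ and $\tau=c\gamma$. For each method of Theorem \ref{thm:main} there are convex differentiable functions $\tf_i$ such that the step with envelope $\gamma$ is $x\mapsto x-\gamma\nabla\tf_i(x)$, and for all $x$,
\begin{align}
&\tfrac\tau2\norm{\nabla\tf_i(x)}^2\le\tf_i(x)\le f_i(x),\label{eq:s1}\\
&\nabla\tf_i(x)\in\partial f_i(x-s)\quad\text{for some $s$ with }\norm s\le p\tau\norm{\nabla\tf_i(x)}.\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
For the proximal step, take $\tf_i=\M_\tau f_i$ and $s=\tau\nabla\tf_i(x)$.

For SLSB, consider a step of length $u\dist(x,C_i)$ with $u\le1$. The Armijo condition reads $(1-u)^p\le1-\bar cpu$, with equality at $u=0$ and at $u=1/(cp)$. The loss along the ray is convex, and strictly convex for $u\le1$, so the condition holds exactly for $u\le1/(cp)$. This endpoint is the Polyak step. Thus SLSB coincides with SPSB.

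For SPSB, drop the index and write $f_i(x)=\ell(t(x))$. In case (a), let $t(x)=\dist(x,C)$ and $\mathcal I=(0,\infty)$. In case (b), let $t(x)=\ip ax/\norm a$ and $\mathcal I=\R$. Here too $\ell$ is log-concave, because $\log(1+e^y)\le e^y$. Where $t(x)\in\mathcal I$, the vector $\nu=\nabla t(x)$ has unit norm.

On $\mathcal I$ we have $\ell'>0$. Also $\ell'$ is continuous, since convexity allows it only upward jumps and log-concavity only downward ones. Put
\[
r=\ell/\ell',\qquad q=\min\{r,\tau\ell'\}.
\]
The SPSB step is $x\mapsto x-\gamma\,(q(t)/\tau)\,\nu$.

Log-concavity makes $r$ non-decreasing. For $t<t'$, dividing $\ell(t')\le\ell(t)+\ell'(t')(t'-t)$ by $\ell'(t')$ gives $r(t')\le r(t)+t'-t$. Hence $\ell'=\ell/r$ is locally Lipschitz, with $\ell''\le\ell'/r$ almost everywhere. In particular $\tau\ell''\le1$ almost everywhere on $\{\tau\ell'<r\}$. So $q$ is locally Lipschitz with $0\le q'\le1$. It tends to $0$ at the left end of $\mathcal I$, because $r(t)\le t$ in case (a) and $\ell'\to0$ in case (b). Define
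\[
\tf_i(x)=\frac1\tau\int_{\inf\mathcal I}^{t(x)}q .
\]
This is a non-decreasing convex function of a convex function. Its gradient is $(q(t)/\tau)\nu$, and is $0$ on $C$. The bounds $q^2/2=\int qq'\le\int q$ and $q\le\tau\ell'$ give \eqref{eq:s1}.

For \eqref{eq:s2}, take $s=0$ if $x\in C$ or $q(t)=\tau\ell'(t)$. Otherwise $q(t)=r(t)$ and $0<r(t)/\tau<\ell'(t)$. Choose $t'<t$ with $\ell'(t')=r(t)/\tau$. In case (a), choose $t'=0$ if there is no such point. Let $s=(t-t')\nu$. Then $\nu$ is a subgradient of $t(\cdot)$ at $x-s$, and $r(t)/\tau$ is a subgradient of $\ell$ at $t'$. This gives the inclusion.

It remains to show $t-t'\le p\,r(t)$. In case (a), $t\le p\,r(t)$ by assumption. In case (b), put $y=\norm at$, $y'=\norm at'$, $\tau'=\tau w\norm a^2$ and
\[
R=\norm a\,r(t)=(1+e^{-y})\log(1+e^y)\ge\max\{1,y\}.
\]
The equation for $t'$ reads $1/(1+e^{-y'})=R/\tau'$, so $y'\ge-\log\tau'$. Therefore $y-y'\le R+\log\tau'\le R+p-1\le pR$.
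\end{proof}

Write $\tf=\E_i\tf_i$. It is finite, convex and differentiable, with $\nabla\t f$ understood as $\E_i\nabla\tf_i$. Its values can be far below those of $f$. Lemma \ref{lem:close} shows that after smoothing, the gradients of the two functions are nevertheless close.

\begin{lemma}\label{lem:close}
For $\Lambda>0$, the function $\Delta=\M_\Lambda f-\M_\Lambda\tf$ is nonnegative and satisfies
\[
\norm{\nabla\Delta(y)}^2\le2p^2\chi\tau\,\M_\Lambda\tf(y)/\Lambda^2 .
\]
\end{lemma}
\begin{proof}
Nonnegativity follows from \eqref{eq:s1}. Let $z=\prox_{\Lambda\tf}(y)$, and take the shifts $s_i$ of \eqref{eq:s2} at $z$. By \eqref{eq:s1},
\[
\E\norm{s_i}^2\le2p^2\tau\tf(z)\le2p^2\tau\M_\Lambda\tf(y).
\]
The value $f^s(z)$ is finite, since $f_i(z-s_i)\le f_i(z)-\ip{\nabla\tf_i(z)}{s_i}$. Averaging \eqref{eq:s2} gives $(y-z)/\Lambda=\nabla\tf(z)\in\partial f^s(z)$, that is, $z=\prox_{\Lambda f^s}(y)$. Since $\nabla\Delta(y)=(z-\prox_{\Lambda f}(y))/\Lambda$, the claim follows from \eqref{eq:chi}.
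\end{proof}

Lemma \ref{lem:stage} is a three-point inequality for the last iterate of a stage. Its distance term will pay for the difference between $\tf$ and $f$.

\begin{lemma}\label{lem:stage}
Let $\theta=1/c\le1/6$ and $\Lambda=n\gamma/2$. Run $n$ steps with envelope $\gamma$ from $x^0$. For every fixed $y$,
\[
(1-3\theta)\,\E\M_\Lambda\tf(x^n)+\frac{\E\norm{x^n-y}^2}{16\Lambda}\le B:=\M_\Lambda\tf(y)+\frac{\norm{x^0-y}^2}{2\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $\E_k$ denote expectation over $i_k$. For any $z$ chosen before $i_k$, convexity and \eqref{eq:s1} give
\begin{align}
\E_k\norm{x^{k+1}-z}^2\le\norm{x^k-z}^2-2\gamma\big((1-\theta)\tf(x^k)-\tf(z)\big).\label{eq:step}
\end{align}
Let $\Lambda_k=4\Lambda-\frac32\gamma k$, so that $\Lambda_n=\Lambda$. Put $V_k=\M_{\Lambda_k}\tf(x^k)$, $z_k=\prox_{\Lambda_k\tf}(x^k)$ and $d_k=\norm{x^k-z_k}$. Convexity gives $\tf(x^k)\ge\tf(z_k)+d_k^2/\Lambda_k$. As $2(1-\theta)\ge\frac32$, inequality \eqref{eq:step} yields
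\[
\E_k\norm{x^{k+1}-z_k}^2\le d_k^2\Lambda_{k+1}/\Lambda_k+2\gamma\theta\tf(z_k).
\]
Using $z_k$ in the minimum that defines $V_{k+1}$, we get $\E_kV_{k+1}\le(1+\gamma\theta/\Lambda)V_k=(1+2\theta/n)V_k$. Let $v=\E V_n$. Since $1-3\theta\le(1-\theta)e^{-2\theta}$,
\begin{align}
(1-3\theta)v\le(1-\theta)\E V_k\le(1-\theta)\E\tf(x^k)\qquad(0\le k\le n).\label{eq:mono}
\end{align}

Now let $z=\prox_{\Lambda\tf}(y)$ and $Q=(\norm{x^0-y}^2+\norm{y-z}^2)/(2\Lambda)$. Then $B=\tf(z)+Q$ and $\norm{x^0-z}^2\le4\Lambda Q$. Put $R=B-(1-3\theta)v$. We have $V_0\le\tf(z)+Q/2=B-Q/2$, so \eqref{eq:mono} gives $Q\le2R$. Summing \eqref{eq:step} and using \eqref{eq:mono} again,
\[
\E\norm{x^n-z}^2\le4\Lambda Q+4\Lambda\big(\tf(z)-(1-3\theta)v\big)=4\Lambda R .
\]
Hence $\E\norm{x^n-y}^2\le8\Lambda R+2\norm{y-z}^2\le8\Lambda R+4\Lambda Q\le16\Lambda R$, which is the claim.
\end{proof}

\subsection{Single-level Proofs}
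\subsubsection{Proof of Proposition \ref{prop:chi}}
Let $z=\prox_{\Gamma f}(x)$, $z'=\prox_{\Gamma f^s}(x)$, $u=z'-z$ and $\sigma^2=\E\norm{s_i}^2<\infty$.

(a) Let $D_i(y)=f_i(y)-f_i(z)-\ip{\nabla f_i(z)}{y-z}\ge0$. Since $\nabla f(z)=(x-z)/\Gamma$, the point $z'$ minimizes $\E D_i(y-s_i)+\norm{y-z}^2/(2\Gamma)$. Thus
\[
\E D_i(z'-s_i)\le\E D_i(z-s_i)\le L_{\max}\sigma^2/2.
\]
Each $\sqrt{D_i}$ is $\sqrt{L_{\max}/2}$-Lipschitz. Minkowski's inequality gives $\mu\norm u^2/2\le\E D_i(z')\le2L_{\max}\sigma^2$.

(b) We adapt Hoffman's argument \cite{hoffman}. The optimality conditions are $x-z=\Gamma\sum\pi_i\xi_ia_i$ and $x-z'=\Gamma\sum\pi_i\xi_i'a_i$, with $\xi_ia_i\in\partial f_i(z)$ and $\xi_i'a_i\in\partial f_i(z'-s_i)$. So $u=\sum\lambda_ia_i$ with $\lambda_i=\Gamma\pi_i(\xi_i-\xi_i')$. Monotonicity of $\partial f_i$ gives $\lambda_i\ip{a_i}{u-s_i}\le0$.

By Carath\'eodory's theorem for cones, $u=\sum_{i\in S}\lambda_i'a_i$, where $(a_i)_{i\in S}$ is linearly independent and each $\lambda_i'$ has the sign of $\lambda_i$. The definition of $\bar\chi$ gives $\sum_S\lambda_i'^2/\pi_i\le\bar\chi\norm u^2$. By Cauchy--Schwarz,
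\[
\norm u^2=\sum_S\lambda_i'\ip{a_i}u\le\sum_S\lambda_i'\ip{a_i}{s_i}\le\sqrt{\bar\chi}\,\norm u\,\sigma .
\]

(c) Here $u=(H+I/\Gamma)^{-1}\E[H_is_i]$. Let $Q=H^{-1}\E[H_i^2]H^{-1}\succeq I$ and $R=H(H+I/\Gamma)^{-1}$. The linear map $s\mapsto u$ has squared norm $\norm{RQR}$. This is at most $\norm Q$ and tends to it as $\Gamma\to\infty$.\qed

\subsubsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}
Consider stage $j$, condition on the past, and call its first iterate $x^0$. In Lemma \ref{lem:stage} we then have $2\Lambda=\Gamma_j$ and $\Lambda=\Gamma_{j+1}$. Let $y$ minimize $\M_\Lambda f(y)+\norm{x^0-y}^2/(2\Lambda)$. The minimum value is
\[
\Phi:=\M_{\Gamma_j}f(x^0)=B+\Delta(y),
\]
so $B\le\Phi$. Lemma \ref{lem:stage} gives $v:=\E\M_\Lambda\tf(x^n)\le2B$, and $\M_\Lambda\tf(y)\le B$ by definition.

On the segment from $y$ to $x^n$, the convex nonnegative function $\M_\Lambda\tf$ is at most $\Sigma=\M_\Lambda\tf(x^n)+\M_\Lambda\tf(y)$. Lemma \ref{lem:close} and Young's inequality give
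\[
\Delta(x^n)-\Delta(y)\le\norm{x^n-y}\frac{\sqrt{2p^2\chi\tau\Sigma}}{\Lambda}\le\frac{\norm{x^n-y}^2}{16\Lambda}+\frac{8p^2\chi\tau}{\Lambda}\Sigma .
\]
Now use $\tau/\Lambda=2c/n$, $\E\Sigma\le3B$ and Lemma \ref{lem:stage}:
\[
\E\M_{\Gamma_{j+1}}f(x^n)=v+\E\Delta(x^n)\le B+\Delta(y)+3\theta v+\frac{48p^2\chi c}{n}B\le\Big(1+\frac6c+\frac{48p^2\chi c}n\Big)\Phi .
\]
Iterating over the $J$ stages proves the theorem.

For the corollary, the factor is at most $(1+12/c)^J\le e^{\epsilon/2}$, and $\M_{\Gamma_0}f(x^0)\le f(z)+\delta/2$. Let $\hat x=\prox_{\Gamma_Jf}(x)$. If $f$ is $L$-smooth, then $\sqrt{f(x)}\le\sqrt{f(\hat x)}+\sqrt{L/2}\,\norm{x-\hat x}$. Cauchy--Schwarz gives $f\le(1+L\Gamma_J)\M_{\Gamma_J}f$. If $f$ is $G$-Lipschitz, then $f\le\M_{\Gamma_J}f+\Gamma_JG^2/2$. Both cases now follow from $e^{5\epsilon/8}\le1+\epsilon$.\qed

\subsubsection{Proof of Theorem \ref{thm:opt}}
Let $a=2\epsilon\le1$, $\pi=2a^2/\chi_0\le1/2$ and $w=a(1-\pi)/\pi$. For $b=\pm1$, the loss is $w(x-b)^2/2$ with probability $\pi$, and $x^2/2$ otherwise. Then
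\[
H=(1-\pi)(1+a),\qquad x^*=\frac{ab}{1+a},\qquad f^*=\frac{(1-\pi)a}{2(1+a)}.
\]
By Proposition \ref{prop:chi}(c), $\chi=(1-\pi+\pi w^2)/H^2\le1/(1-\pi)+a^2/\pi\le\chi_0$.

With fewer than $1/(2\pi)=\chi_0/(16\epsilon^2)$ draws, the rare loss is unseen with probability more than $1/2$. On that event the law of $\hat x$ does not depend on $b$. The average over $b$ of $f(\hat x)-f^*=\frac H2(\hat x-x^*)^2$ is then at least $\frac H2(\frac a{1+a})^2=af^*$. So for one value of $b$ the expected excess exceeds $af^*/2=\epsilon f^*$.\qed

\subsubsection{Proof of Theorem \ref{thm:sep}}
Write $x=(x_0,\dots,x_{m-1})$ with $x_j\in\R^3$. A sample consists of three independent variables: $j$ uniform on $\{0,\dots,m-1\}$, $\omega\in[1,2]$ with density $\omega^{-1-a}/Z$ for the normalizing constant $Z$, and $\xi$ uniform on the unit sphere of $\R^3$. With $w=2^j\omega$, let
\[
f_i(x)=\tfrac12\norm{\sqrt w\,x_j-\xi}^2,\qquad\text{so that}\qquad f(x)=\frac12+\frac{\E\omega}{2m}\sum_j2^j\norm{x_j}^2 .
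\]
Then $x^*=0$ and $\kappa=m2^m/\E\omega$. Start with $\norm{x_j^0}=2^m$ for all $j$.

(a) Each loss is a weighted squared distance to an affine subspace. Proposition \ref{prop:chi}(c) gives $\chi=m\E\omega^2/(\E\omega)^2\le2m$. Corollary \ref{cor:main} applies with $\epsilon=1/20$, $\delta=1/80$ and $J=O(m)$.

(b) The proof uses a logarithmic potential, a classical tool for step-size sequences (see, e.g., \cite{kalousek}). Let $l(t)=\log|1-t|$ and $h(t)=l(t)^2\max\{1,|1-t|^{-1/2}\}$. We use the standard Mellin integral
\[
I_l=\int_0^\infty l(t)t^{-1-a}\,dt=\frac\pi a\cot(\pi a)>0.
\]
The integral $I_h=\int_0^\infty h(t)t^{-1-a}\,dt$ is finite. Put $\lambda=\min\{1/2,I_l/I_h\}$, $\lambda_j=\lambda2^{-aj}$ and $Y_k=\prod_j\norm{x_j^k}^{-\lambda_j}$.

A step of size $\gamma$ replaces $x_j$ by $(1-\gamma w)x_j+\gamma\sqrt w\,\xi$. Newton's shell theorem gives $\E_\xi\norm{u+t\xi}^{-1}\le\norm u^{-1}$ in $\R^3$. By Jensen's inequality, and since $\gamma=\gamma_k$ is fixed before the sample,
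\[
\E_kY_{k+1}\le Y_k\,\E_{j,\omega}|1-\gamma w|^{-\lambda_j}.
\]
The last factor is at most $1$ unless $0<\gamma<2$. In that range, Taylor's theorem gives $|1-t|^{-\lambda_j}-1\le\lambda_j(\lambda h(t)-l(t))$. Summing over $j$ and substituting $w=2^j\omega$,
\[
\E_{j,\omega}|1-\gamma w|^{-\lambda_j}-1\le\frac\lambda{mZ}\int_1^{2^m}\big(\lambda h(\gamma w)-l(\gamma w)\big)w^{-1-a}\,dw .
\]
Since $l\le0$ on $(0,2)$, we have $\int_1^\infty l(\gamma w)w^{-1-a}dw\ge\gamma^aI_l$. The term with $h$ contributes at most $\lambda\gamma^aI_h\le\gamma^aI_l$. So the displayed integral is at most
\[
\int_{2^m}^\infty l(\gamma w)w^{-1-a}\,dw\le\int_{2^m}^\infty\log(2w)w^{-1-a}\,dw=O(m2^{-am}).
\]
Therefore $Y_k/(1+C'2^{-am})^k$ is a nonnegative supermartingale, for some $C'$ depending only on $a$.

If $f(x^k)\le2f^*=1$, then every $\norm{x_j^k}\le\sqrt m\le2^{m/2}$, and so $Y_k\ge2^{\lambda m/2}Y_0$. By the maximal inequality for nonnegative supermartingales, this happens for some $k\le2^{am}$ with probability at most $e^{C'}2^{-\lambda m/2}$.\qed

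\subsection{Bi-level Proofs}
\subsubsection{Proof of Theorem \ref{thm:neumann}}
For a random matrix $X$, let $\rn X^2=\max\{\norm{\E X^\top X},\norm{\E XX^\top}\}$. This is a norm, and $\rn{XY}\le\rn X\rn Y$ for independent $X$ and $Y$. We must show $\rn{H\N-I}\le\eta$. We have $\N=\N_T$, where $\N_0=0$ and $\N_{t+1}=(I-\beta_tH_{\psi_t})\N_t+\beta_{b,t}I$.

Fix a stage with envelope $\gamma$. Its matrices $\beta_tH_{\psi_t}$ are independent copies $B_0,\dots,B_{n-1}$ of $B=\min\{\gamma w_\psi,1/2\}P_\psi$. Put
\[
\bar B=\E B\succ0,\qquad G=\gamma\bar B^{-1},\qquad A=(I-B_{n-1})\cdots(I-B_0).
\]

\emph{Step 1: shortening the steps barely changes the inverse.} We claim that
\begin{align}
0\preceq G-H^{-1}\preceq2\rho\gamma I,\qquad \E\norm{BG}^2\le(2\rho\gamma)^2.\label{eq:inv}
\end{align}
The lower bound follows from $\bar B\preceq\gamma H$. For a vector $q$, let $u_\psi=H_\psi H^{-1}q$, which has mean $q$ and lies in the range of $P_\psi$. For all $v$,
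\begin{align*}
2\ip qv-v^\top G^{-1}v&=\E\big[2\ip{u_\psi}{P_\psi v}-\min\{w_\psi,\tfrac1{2\gamma}\}\norm{P_\psi v}^2\big]\\
&\le\E\big[(w_\psi^{-1}+2\gamma)\norm{u_\psi}^2\big]\le q^\top H^{-1}q+2\rho\gamma\norm q^2 .
\end{align*}
The supremum of the left side is $q^\top Gq$, which gives the upper bound. Hence $\norm{BG}\le\gamma\norm{H_\psi H^{-1}}+\rho\gamma$, which gives the last claim.

\emph{Step 2: stability in a changing norm.} Let $\Gamma=n\gamma/2$ and $S_k=(G+(\Gamma-k\gamma/4)I)^{-1}$ for $0\le k\le n$. Then $\norm{S_k}\le4/(n\gamma)$, and $S_nAS_0^{-1}=T_{n-1}D_{n-1}\cdots T_0D_0$ with
\[
D_k=S_{k+1}S_k^{-1}=I+\tfrac\gamma4S_{k+1},\qquad T_k=S_{k+1}(I-B_k)S_{k+1}^{-1}=I-B_k-W_k.
\]
Here $W_k=S_{k+1}(B_kG-GB_k)$. As $G$ commutes with $\bar B$, we have $\E W_k=0$. By \eqref{eq:inv}, $\E\norm{W_k}^2\le256\rho^2/n^2$.

Let $\zeta=512\rho^2/n^2\le1$. Since $B^2\preceq B/2$, every unit vector $u$ satisfies
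\[
\E\norm{T_ku}^2\le1-2u^\top\bar Bu+2\E\norm{B_ku}^2+2\E\norm{W_k}^2\le1+\zeta-u^\top\bar Bu .
\]
The same bound holds for $T_k^\top$. Each $D_l$ commutes with $\bar B$ and satisfies $I\preceq D_l\preceq I+\bar B/4$. For $b\in[0,1/2]$,
\[
(1+b/4)^2(1+\zeta-b)\le e^{b/2}(1+\zeta)(1-b/2)\le1+\zeta .
\]
So $\E\norm{T_kD_lu}^2$ and $\E\norm{T_k^\top D_lu}^2$ are at most $1+\zeta$ for all $k,l$.

Apply this to consecutive pairs in the product and in its transpose. In the transpose, the unpaired factors are $T_{n-1}^\top$, which obeys the same bound, and $D_0$, whose norm is at most $1+1/n$. Thus
\[
\rn{S_nAS_0^{-1}}\le(1+\zeta)^{n/2}(1+1/n).
\]
Let $R_\Gamma=(H^{-1}+\Gamma I)^{-1}$. Then $R_{\Gamma/2}S_n^{-1}=I+R_{\Gamma/2}(G-H^{-1})$ and $S_0R_\Gamma^{-1}=I-S_0(G-H^{-1})$. By \eqref{eq:inv}, their norms are at most $1+8\rho/n$ and $1+4\rho/n$. Therefore
\begin{align}
\rn{R_{\Gamma/2}AR_\Gamma^{-1}}\le e^{269\rho^2/n}.\label{eq:stab}
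\end{align}

\emph{Step 3: the error added by a stage.} Let $\N_-$ and $\N_+$ be the operators before and after the stage. One step maps $\N_t-G$ to $(I-B_k)(\N_t-G)+\gamma I-B_kG$. Hence
\begin{align*}
\N_+-H^{-1}&=A(\N_--H^{-1})+(I-A)(G-H^{-1})+\Xi,\\
\Xi&=\sum_{k=0}^{n-1}(I-B_{n-1})\cdots(I-B_{k+1})(\gamma I-B_kG).
\end{align*}
Term $k$ of $\Xi$ has mean zero given $B_{k+1},\dots,B_{n-1}$, and the later terms depend only on those matrices. So the cross terms vanish in both $\E\Xi^\top\Xi$ and $\E\Xi\Xi^\top$. The factors $I-B_l$ are contractions, so \eqref{eq:inv} gives $\rn\Xi\le2\rho\gamma\sqrt n$. It follows that
\begin{align}
\rn{R_{\Gamma/2}\big((I-A)(G-H^{-1})+\Xi\big)}\le\frac4{n\gamma}\big(4\rho\gamma+2\rho\gamma\sqrt n\big)\le\frac{24\rho}{\sqrt n}.\label{eq:add}
\end{align}

\emph{Step 4: summing over the stages.} Let $\Lambda_j=n\beta_{b,0}2^{-j-1}$, the value of $\Gamma$ in stage $j$. Put $X_j=R_{\Lambda_j}(\N_{nj}-H^{-1})$. By \eqref{eq:stab} and \eqref{eq:add},
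\[
\rn{X_{j+1}}\le e^{269\rho^2/n}\rn{X_j}+24\rho/\sqrt n .
\]
Also $\rn{X_0}=\norm{(I+\Lambda_0H)^{-1}}\le2/n\le\rho J/\sqrt n$. The assumption $\eta\le1$ gives $e^{269\rho^2J/n}\le2$, so $\rn{X_J}\le50\rho J/\sqrt n$. Finally, $H\N-I=(I+\Lambda_JH)X_J$ and $\Lambda_JL_g\le1$.\qed

\subsubsection{Proof of Theorem \ref{thm:bilevel}}
The symbol $\lesssim$ hides constants that depend only on $C_0$. Let $U_\psi=H^{-1}H_\psi$, so that $\E U_\psi=I$ and $\E\norm{U_\psi}\le\sqrt\rho$. Let $\lambda_\psi=\log w_\psi$.

\emph{Smoothness of $F$.} We have $y^*=\E[U_\psi b_\psi]$, so $\norm{y^*}\lesssim\sqrt\rho$. Differentiate $\E[H_\psi(y^*-b_\psi)]=0$ twice along a unit direction in $x$. Omitting the index $\psi$,
\[
\dot y^*=\E\big[U\big(\dot b+\dot\lambda(b-y^*)\big)\big],\qquad
\ddot y^*=\E\big[U\big(\ddot b+2\dot\lambda(\dot b-\dot y^*)+(\ddot\lambda+\dot\lambda^2)(b-y^*)\big)\big].
\]
Thus $\norm{\dot y^*}\lesssim\rho$ and $\norm{\ddot y^*}\lesssim\rho^{3/2}$. By the chain rule, $F$ is $L_F$-smooth with $L_F\lesssim\rho^2$.

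\emph{Error of the hypergradient.} Condition on $x^k$, write $y=y^{k+1}$, and let $\norm\cdot_2$ denote the root mean square norm. The vector $\bar y=-H^{-1}\hat\nabla_yg(x^k,0)$ is an average of $n$ copies of $U_\psi b_\psi$. So $\norm{\bar y-y^*}_2\lesssim\sqrt{\rho/n}$ and $\norm{\bar y}_2\lesssim\sqrt\rho$. Since $y-\bar y=(H\N-I)^\top\bar y$ and $1/\sqrt n\le\eta$, Theorem \ref{thm:neumann} gives
\[
\norm{y-y^*}_2\lesssim\sqrt\rho\,\eta .
\]
Let $q=\hat\nabla_yf(x^k,y)$, $q^*=\nabla_yf(x^k,y^*)$ and $u=H\N'q$. Then $\norm q_2\lesssim1$ and $\norm{q-q^*}_2\lesssim\sqrt\rho\,\eta$. Theorem \ref{thm:neumann} gives $\norm u_2\lesssim1$ and $\norm{u-q^*}_2\lesssim\sqrt\rho\,\eta$.

Put $V_\psi(y)=\nabla b_\psi+(b_\psi-y)\nabla\lambda_\psi^\top$, where $\nabla b_\psi$ is the Jacobian. Then $\nabla^2_{xy}g(x^k,y;\psi)\,v=-V_\psi(y)^\top U_\psi^\top Hv$. Moreover $\norm{V_\psi(y^*)}\lesssim\sqrt\rho$ and $\norm{V_\psi(y)-V_\psi(y^*)}\lesssim\norm{y-y^*}$. Let $\hat\E$ be the average over the batch used for $\hat\nabla^2_{xy}g$, which is independent of $y$ and $u$. By \eqref{eq:hyper},
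\begin{align*}
h_f^k-\nabla F(x^k)={}&\big(\hat\nabla_xf(x^k,y)-\nabla_xf(x^k,y^*)\big)+\hat\E\big[(V_\psi(y)-V_\psi(y^*))^\top U_\psi^\top\big]u\\
&+\hat\E\big[V_\psi(y^*)^\top U_\psi^\top\big](u-q^*)+(\hat\E-\E)\big[V_\psi(y^*)^\top U_\psi^\top q^*\big].
\end{align*}
By Cauchy--Schwarz, the four terms have expected norms $\lesssim\sqrt\rho\,\eta$, $\rho\eta$, $\rho^{3/2}\eta$ and $\rho/\sqrt n$, respectively. So $\E\norm{h_f^k-\nabla F(x^k)}\lesssim\rho^{5/2}J/\sqrt n$.

\emph{Descent.} Let $r=\alpha/\sqrt K$. For any $h\ne0$ we have $\ip{\nabla F}{h}/\norm h\ge\norm{\nabla F}-2\norm{h-\nabla F}$. Hence, also when $h_f^k=0$,
\[
F(x^{k+1})\le F(x^k)-r\norm{\nabla F(x^k)}+2r\norm{h_f^k-\nabla F(x^k)}+L_Fr^2/2 .
\]
Taking expectations, summing over $k$ and dividing by $rK$ gives the stated rate.

For the complexity, take $\alpha=1/\rho$, $K=O(\rho^2/\epsilon^2)$ and $n=O(\rho^5J^2/\epsilon^2)$. As $\rho\le\kappa^2$, the condition $2^J\ge n\kappa$ holds with $J=O(\log(\kappa/\epsilon))$. The method makes $O(KnJ)=O(\rho^7J^3/\epsilon^4)$ oracle calls.\qed

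\end{document}
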